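\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H^{N-1}}
\newcommand{\cS}{\mathcal S^{N-1}}
\newcommand{\cF}{\mathcal F}
\newcommand{\de}{\,\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{Optimal Design of Fractured Media with Free Slip Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal design problem of Matias, Morandotti, and Zappale for two-component fractured media when some slips cost no energy. We assume convex bulk densities, crack densities that are seminorms of the jump, and an interface density that exceeds a homogeneous one by a bounded amount. We compute the relaxed bulk density for all such media in the plane and, in any dimension, when the costless disarrangements of each component form at most a line. Inclusions of arbitrarily small perimeter can lower this density. If the total variation of the approximating deformations may grow like $\|u_n-u\|_{L^1}^{-\alpha}$, the density is given by $\lceil1/\alpha\rceil$ steps of a finite-dimensional convex iteration. In explicit examples it jumps at each of the exponents $\alpha=1,\frac12,\frac13,\dots$ In every dimension and for any set of free slips, the original bulk formula survives sub-logarithmic growth of the total variation, and it can fail under logarithmic growth.
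\end{abstract}

\maketitle

\section{Introduction}

Since the work of Kohn and Strang \cite{KS} it has been understood that a mixture of two materials tends to lower its energy by forming finer and finer microstructure. A standard remedy, studied by Ambrosio and Buttazzo \cite{AB}, is to charge the area of the interface; see \cite{CZ,BMZ} for energies with linear growth. Matias, Morandotti, and Zappale \cite{MMZ} applied it to media whose components undergo \emph{structured deformations} in the sense of Del Piero and Owen \cite{DO}, using the variational setting of Choksi and Fonseca \cite{CF}.

In their model $\chi\in BV(\Omega;\{0,1\})$ labels the components of a body $\Omega\subset\R^N$, $u\in SBV(\Omega;\R^d)$ is the deformation, and
\begin{equation}\label{F}
\begin{split}
F(\chi,u)&:=\int_\Omega W^\chi(\nabla u)\de x+\Sigma(\chi,u)+|D\chi|(\Omega),\\
\Sigma(\chi,u)&:=\int_{S(u)\setminus S(\chi)}g_1^\chi([u],\nu)\de\cH+\int_{S(u)\cap S(\chi)}g_2([u],\nu)\de\cH .
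\end{split}
\end{equation}
Write $(\chi_n,u_n)\rightsquigarrow(\chi,u,G)$ if $\chi_n\to\chi$ weakly* in $BV$, $u_n\to u$ in $L^1$, and $\nabla u_n\rightharpoonup G$ in $L^p$. The \emph{disarrangement} $\nabla u-G$ is the strain produced by diffuse microcracks. The relaxed energy is
\begin{equation}\label{relax}
\cF(\chi,u,G):=\inf\Big\{\liminf_{n\to\infty}F(\chi_n,u_n):(\chi_n,u_n)\rightsquigarrow(\chi,u,G)\Big\}.
\end{equation}
According to \cite[Theorem 3.3]{MMZ}, its bulk density in component $i$ is the Choksi--Fonseca density $H(i,\nabla u,G)$ of that component alone. Thus the perimeter term decouples the two materials in the bulk.

That theorem assumes $g_1^i(\lambda,\nu)\ge c|\lambda|$. This excludes \emph{free slips}, that is, pairs $(a,\nu)$ with $a\ne0$ and $g_1^i(a,\nu)=0$. Such pairs idealize the easy glide systems of a crystal, and they occur for the density $|\lambda\cdot\nu|$, which charges only normal jumps. Following \cite{CF}, it is proposed in \cite[Remark 3.1]{MMZ} to weaken coercivity by admitting only sequences with bounded total variation. We ask how far this restriction can be loosened, and what replaces $H$ beyond that point.

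For one component and purely interfacial energies, the relaxed bulk density is known explicitly. The density $|\lambda\cdot\nu|$ was treated by Owen and Paroni \cite{OP} and in \cite{BMMO}, and \v Silhav\'y \cite{S} identified the general answer as a subadditive envelope. Donati and Friedrich \cite{DF} recently removed the bound on the total variation for one cohesive material, with surface density comparable to $\min\{|\lambda|,1\}$. Their lower bound excludes free slips, and so does coercivity with respect to an elliptic operator, which is the setting of \cite{FMZ,DZ}. We know of no earlier result on \eqref{relax} with free slips.

\smallskip

For $\alpha\ge0$, let $\cF_\alpha$ be defined as in \eqref{relax}, using only sequences with
\begin{equation}\label{budget}
\sup_n\ \|u_n-u\|_{L^1}^{\alpha}\,|Du_n|(\Omega)<+\infty .
\end{equation}
For $\alpha=0$ this means bounded total variation. We assume that the $W^i$ are convex, that the $g_1^i$ are seminorms of the jump, and that $g_2$ exceeds a homogeneous density by a bounded amount. We also assume that $N=d=2$, or else that the costless disarrangements of each component form at most a line. Our main result, Theorem \ref{main}, then gives, for $\alpha>0$ and $u\in W^{1,1}$,
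\[
\cF_\alpha(\chi,u,G)=\int_\Omega\big(W^\chi(G)+\psi_k^\chi(\nabla u-G)\big)\de x+|D\chi|(\Omega),\qquad k=\lceil1/\alpha\rceil .
\]
The same formula with $k=1$ holds for $\cF$. For $u\in SBV$ it holds up to a surface term, which we bound but do not identify. The function $\psi_k^i$ is the support function of the set of stresses reached in $k$ explicit steps from those that both components and their interface can sustain. In particular, the components need not decouple.

All these energies can be different. For $N=d=2$, $W^0=W^1=|\cdot|^2$, $g_2=0$, and
\begin{equation}\label{ex}
g_1^0(\lambda,\nu)=g_1^1(\lambda,\nu)=\max\big\{|\lambda_1\nu_1+\lambda_2\nu_2|,\ \tfrac13|\lambda_1\nu_1-\lambda_2\nu_2|\big\},
\end{equation}
the relaxed energies of $(\chi,u,G)=(0,\mathrm{id},0)$ are
\[
\cF=|\Omega|,\qquad \cF_\alpha=\big(2-2^{1-\lceil1/\alpha\rceil}\big)|\Omega|,\qquad \cF_0=2|\Omega| .
\]
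The same hierarchy appears as a size effect for coercive densities with a small coercivity constant (Theorem \ref{size}). Without any restriction on the dimensions or on the free slips, we show that $H$ remains the bulk density when $|Du_n|(\Omega)=o(|\log\|u_n-u\|_{L^1}|)$, and that $o$ cannot be replaced by $O$ (Proposition \ref{log}).

Our lower bound uses the divergence of a nonlinear function of $u_n-u$. This device is familiar from the theory of jointly convex integrands \cite[Section 5.3]{AFP}; the new point is to find such a function whose size has the optimal order. The upper bound nests $k$ generations of thin bands and fractures only the innermost one. It also uses a weighted form of Alberti's construction \cite{A}. Exponents indexed by the depth of a microstructure occur, in a different problem, for laminates of higher order \cite{RT}. The logarithmic example adapts the arrays of cavities of Ball and Murat \cite{BM}.

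Section \ref{prel} collects notation and known facts. Section \ref{stat} contains the hypotheses, the results, and the examples. The test functions and the microstructures are built in Section \ref{aux}, and the results are proved in Section \ref{proofs}. The proofs do not rely on the results of \cite{MMZ}.

\section{Preliminaries}\label{prel}

\subsection{Notation}
The set $\Omega\subset\R^N$ is bounded and open, $N,d\ge2$, and $p>1$. In addition:
\begin{itemize}
\item[-] $Q:=(-\frac12,\frac12)^N$, $\cS$ is the unit sphere, and $|E|$ is the Lebesgue measure of $E$;
\item[-] $\sigma:M$ is the Frobenius product on $\R^{d\times N}$, so that $\sigma:(\lambda\otimes\nu)=\sigma\nu\cdot\lambda$;
\item[-] for $\Theta\colon\R^d\to\R^N$, $D\Theta\T\in\R^{d\times N}$ has entries $\partial_j\Theta_l$;
\item[-] $\{y\}$ is the fractional part of $y\in\R$;
\item[-] $c$ and $C$ are positive constants whose values may vary.
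\end{itemize}

\subsection{BV functions and sets of finite perimeter}
We follow \cite{AFP}. If $u\in SBV$, then $Du=\nabla u\,\mathcal L^N+D^su$, where $D^su$ has density $[u]\otimes\nu$ with respect to $\cH$ on the jump set $S(u)$. The space $SBV$ is closed in the $BV$ norm. If $\Theta$ is $C^1$ and Lipschitz, then $\Theta(u)\in SBV$, with gradient $D\Theta(u)\nabla u$ and traces $\Theta(u^\pm)$.

A function $\chi\in BV(\Omega;\{0,1\})$ has approximate limit $0$ or $1$ at $\cH$-a.e.\ point outside $S(\chi)$. We orient $S(\chi)$ so that $\chi^+=1$. If $\chi=i$ on at least half of an open cube $Y\subset\Omega$ of side $\ell$, the Poincar\'e and trace inequalities give
\begin{equation}\label{trace}
\frac1\ell\int_Y|\chi-i|\de x+\int_{\partial Y}|\chi-i|\de\cH\le C|D\chi|(Y),
\end{equation}
where the trace is taken from inside $Y$.

\subsection{Convex analysis}
Let $g\colon\R^d\times\cS\to[0,+\infty)$ be continuous and positively $1$-homogeneous in the first variable. Its \emph{yield set} is the compact convex set
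\[
K(g):=\{\sigma\in\R^{d\times N}:\sigma\nu\cdot\lambda\le g(\lambda,\nu)\text{ for all }\lambda,\nu\}.
\]
The support function of $K(g)$ is the subadditive envelope of $g$ (cf.\ \cite{S}):
\begin{equation}\label{hull}
\max_{\sigma\in K(g)}\sigma:M=\inf\Big\{\sum_{j=1}^ng(\lambda_j,\nu_j):n\in\mathbb N,\ \sum_{j=1}^n\lambda_j\otimes\nu_j=M\Big\}.
\end{equation}
Indeed, the right-hand side is a finite sublinear function of $M$, and its linear minorants are exactly the elements of $K(g)$.

We also use the minimax theorem in the following form. If $X\subset\R^n$ is nonempty, compact, and convex, and $f$ is affine in each variable on $X\times\R^m$, then $\sup_X\inf_{\R^m}f=\inf_{\R^m}\max_Xf$.

\section{Statement of the problem and main results}\label{stat}

For $i\in\{0,1\}$ we assume that:
\begin{enumerate}
\item[$(A_1)$] $W^i\colon\R^{d\times N}\to\R$ is convex, and $c|B|^p\le W^i(B)\le C(1+|B|^p)$;
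\item[$(A_2)$] $g_1^i$ is continuous on $\R^d\times\cS$, is a seminorm in $\lambda$, and is even in $\nu$;
\item[$(A_3)$] $g_2$ is a Borel function with $h\le g_2\le h+C$, where $h\ge0$ is continuous on $\R^d\times\cS$, positively $1$-homogeneous in $\lambda$, and Lipschitz in $\lambda$ uniformly in $\nu$.
\end{enumerate}
Let $K^i:=K(g_1^i)$, and let $\psi^i$ be its support function. Since $K^i=-K^i$, the \emph{costless disarrangements} $L^i:=\{\psi^i=0\}$ form a linear space, and $K^i$ is a neighbourhood of $0$ in $(L^i)^\perp$. Our last hypothesis is:
\begin{enumerate}
\item[$(A_4)$] either $N=d=2$, or $\dim L^i\le1$ for $i=0,1$.
\end{enumerate}

Let us compare these with the hypotheses of \cite{MMZ}. Condition $(A_1)$ is $(H_1)$ together with convexity. Condition $(A_2)$ is $(H_2)$--$(H_4)$ with the lower bound deleted and evenness added. Condition $(A_3)$ covers all nonnegative bounded interface densities, and also the model density $1+|\lambda|$ of that paper.

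The cheapest homogeneous cost of a jump, when the components on its two sides can be chosen freely, is
\begin{equation}\label{gstar}
g_*(\lambda,\nu):=\min\{g_1^0(\lambda,\nu),\ g_1^1(\lambda,\nu),\ h(\lambda,\nu),\ h(-\lambda,-\nu)\}.
\end{equation}
Set $K^*:=K(g_*)\subset K^0\cap K^1$. For $\sigma,\sigma'\in K^i$ we write $\sigma\to\sigma'$ if, for every free slip $(a,\nu)$ of $g_1^i$,
\begin{equation}\label{step}
\text{there is }\tau\in K^i\text{ such that}\quad\tau\T a=\sigma\T a\quad\text{and}\quad\tau\nu=\sigma'\nu .
\end{equation}
Define
\[
K_0^i:=K^*,\qquad K_k^i:=\{\sigma'\in K^i:\sigma\to\sigma'\text{ for some }\sigma\in K_{k-1}^i\}.
\]
The relation $\to$ is reflexive, and its graph is compact and convex. Hence the $K_k^i$ form an increasing sequence of compact convex sets. As a matter of notation we put $K_\infty^i:=K^i$; this need not be the limit of the sequence. Let $\psi_k^i$ be the support function of $K_k^i$, and set
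\[
J_k(\chi,u,G):=\int_\Omega\big(W^\chi(G)+\psi_k^\chi(\nabla u-G)\big)\de x+|D\chi|(\Omega).
\]
From now on $\chi\in BV(\Omega;\{0,1\})$, $u\in SBV(\Omega;\R^d)$, and $G\in L^p(\Omega;\R^{d\times N})$.

\begin{theorem}\label{main}
Assume $(A_1)$--$(A_4)$. Let $\alpha>0$ and $k=\lceil1/\alpha\rceil$. Then
\begin{equation}\label{rep}
J_k(\chi,u,G)\le\cF_\alpha(\chi,u,G)\le J_k(\chi,u,G)+\Sigma(\chi,u).
\end{equation}
The same inequalities hold for the unconstrained functional $\cF$, with $k=1$. In particular, $\cF_\alpha=J_{\lceil1/\alpha\rceil}$ and $\cF=J_1$ whenever $u\in W^{1,1}(\Omega;\R^d)$.
\end{theorem}

Under $(A_1)$ and $(A_2)$, the bulk density of \cite{MMZ} is $H(i,A,B)=W^i(B)+\psi^i(A-B)$, which is the density of $J_\infty$; see Remark \ref{H}. We can therefore say exactly when it remains correct for \eqref{relax}.

\begin{corollary}\label{crit}
Assume $(A_1)$--$(A_4)$. Then $\cF(\chi,u,G)=J_\infty(\chi,u,G)$ for all $\chi$, all $G$, and all $u\in W^{1,1}$ if and only if $K_1^i=K^i$ for $i=0,1$. If $g_2$ is bounded, this is equivalent to
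\begin{equation}\label{tangent}
\psi^i(\lambda\otimes\nu+a\otimes\xi)\ge\psi^i(\lambda\otimes\nu)
\end{equation}
for $i=0,1$, every free slip $(a,\nu)$ of $g_1^i$, and all $\lambda\in\R^d$, $\xi\in\R^N$.
\end{corollary}

The next result identifies the growth of the total variation that can be allowed for all densities.

\begin{proposition}\label{log}
Assume only $(A_1)$--$(A_3)$.
\begin{enumerate}
\item[(i)] If $(\chi_n,u_n)\rightsquigarrow(\chi,u,G)$ and $|Du_n|(\Omega)=o(|\log\|u_n-u\|_{L^1}|)$, then $\liminf_nF(\chi_n,u_n)\ge J_\infty(\chi,u,G)$. Moreover, \eqref{rep} holds with $\alpha=0$ and $k=\infty$.
\item[(ii)] For $N=d$, $\Omega=Q$, $g_1^0=g_1^1=|\lambda\cdot\nu|$, and $g_2=0$, the first assertion of {\rm(i)} is false with $O$ in place of $o$.
\end{enumerate}
\end{proposition}

Finally, let $\Sigma_\eta$ denote $\Sigma$ with $g_1^i$ replaced by the coercive density $g_1^i+\eta|\lambda|$, and consider
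\[
F_{\eta,\beta}(\chi,u):=\int_\Omega W^\chi(\nabla u)\de x+\Sigma_\eta(\chi,u)+\eta^{-\beta}|D\chi|(\Omega).
\]
When $g_2=h$, this is the rescaled energy of a specimen $\eta^\beta\Omega$ made of the coercive materials. No constraint on the total variation is imposed in the following statement.

\begin{theorem}\label{size}
Assume $(A_1)$--$(A_4)$, and let $\beta\ge0$ and $\eta_n\to0^+$. For $i\in\{0,1\}$ and $u\in W^{1,1}(\Omega;\R^d)$,
\[
\inf\Big\{\liminf_{n\to\infty}F_{\eta_n,\beta}(\chi_n,u_n):(\chi_n,u_n)\rightsquigarrow(i,u,G)\Big\}=J_{\lfloor\beta\rfloor+1}(i,u,G).
\]
\end{theorem}

\begin{remark}[Examples]\label{examples}
The norm $\varphi(m_1,m_2):=\max\{|m_1+m_2|,\frac13|m_1-m_2|\}$ is the support function of
\[
\Delta:=\{s\in\R^2:|2s_1-s_2|\le1,\ |2s_2-s_1|\le1\}.
\]
For $t\in[0,1]$, this rhombus contains $(t,t)$, $(t,\frac{1+t}2)$, and $(\frac{1+t}2,t)$. In the first two examples we suppose that $K^*=\vartheta K^0$ with $0\le\vartheta<1$. This holds with $\vartheta=0$ if $g_1^1=g_1^0$ and $g_2$ is bounded. It holds for any $\vartheta$ if $g_1^1=\vartheta g_1^0\le h$.
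\begin{itemize}
\item \emph{Two slip systems in the plane.} Let $g_1^0=\varphi(\lambda_1\nu_1,\lambda_2\nu_2)$, as in \eqref{ex}. Up to scalar factors, the free slips are $(e_1,e_2)$ and $(e_2,e_1)$, and $K^0=\{\operatorname{diag}s:s\in\Delta\}$. We have $\operatorname{diag}s\to\operatorname{diag}s'$ exactly when $(s_1,s_2')$ and $(s_1',s_2)$ lie in $\Delta$. This forces $s_1'+s_2'\le1+\frac12(s_1+s_2)$, with equality for $s=(t,t)$ and $s'=\frac{1+t}2(1,1)$. Hence
\[
\psi_k^0(I)=2-(1-\vartheta)2^{1-k}.
\]
\item \emph{One slip system in any dimension.} Let $g_1^0=\varphi(\lambda_1\nu_1,\lambda_2\nu_2)+\sum|\lambda_j\nu_l|$, where the sum runs over $(j,l)\notin\{(1,1),(1,2),(2,2)\}$. Then $K^0$ consists of the $\sigma$ with $(\sigma_{11},\sigma_{22})\in\Delta$, $\sigma_{12}=0$, and all other entries in $[-1,1]$. To see that these conditions are necessary, test with $\pm e_j\otimes e_l$, and with $(m_1e_1+\e m_2e_2)\otimes(e_1+\e^{-1}e_2)$ as $\e\to0$. Thus $L^0=\R\,e_1\otimes e_2$, and $\sigma\to\sigma'$ exactly when $(\sigma_{11},\sigma_{22}')\in\Delta$. The maxima $x_k$ of $\sigma_{11}$ and $y_k$ of $\sigma_{22}$ on $K_k^0$ satisfy $x_0=\vartheta$, $2y_k=1+x_{k-1}$, and $2x_k=1+y_k$. Hence, for $k\ge1$,
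\[
\psi_k^0(e_2\otimes e_2)=1-(1-\vartheta)2^{1-2k}.
\]
So every exponent $\alpha=1/k$ is a true threshold, for all $N,d\ge2$.
\item \emph{Normal jumps in the plane.} Let $g_1^i=\kappa_i|\lambda\cdot\nu|$ and $g_2=\kappa_2|\lambda\cdot\nu|$. Then $K^i=\{tI:|t|\le\kappa_i\}$, and $\sigma\to\sigma'$ only if $\sigma=\sigma'$. For every finite $k$, and in both components, $\psi_k^i(M)=\min\{\kappa_0,\kappa_1,\kappa_2\}|\operatorname{tr}M|$. This should be compared with the one-component density $\kappa_i|\operatorname{tr}M|$ of \cite{OP}.
\end{itemize}
\end{remark}

\section{Auxiliary results}\label{aux}

For $\eta\in[0,1]$, let $\Psi_\eta^i$ be the support function of $K(g_1^i+\eta|\lambda|)$. By \eqref{hull}, $\Psi_\eta^i\le C|\cdot|$, and $\Psi_\eta^i$ decreases to $\psi^i$ as $\eta\to0$. We begin with a variant of Alberti's theorem \cite{A} that keeps track of the energy.

\begin{lemma}\label{stairs}
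Assume $(A_2)$. Let $M\in L^1(\Omega;\R^{d\times N})$, $\eta\in[0,1]$, and $\delta>0$. Let $\Gamma\supset S(\chi)$ be a Borel set, $\sigma$-finite for $\cH$. Then there is $w\in SBV(\Omega;\R^d)$ with $\nabla w=-M$, $\|w\|_{L^1}\le\delta$, $\cH(S(w)\cap\Gamma)=0$, and
\[
\int_{S(w)}\big(g_1^\chi([w],\nu)+\eta|[w]|\big)\de\cH\le\int_\Omega\Psi_\eta^\chi(M)\de x+\delta .
\]
Moreover, $w$ is a limit in the $BV$ norm of compactly supported functions.
\end{lemma}

\begin{proof}
Write $g^i:=g_1^i+\eta|\lambda|$. Only countably many hyperplanes with a given normal meet $\Gamma$ in a set of positive $\cH$ measure. Fix a translate of the dyadic grid that uses none of them. There are cubes $R_j\Subset\Omega$ of this grid and pairs $(\lambda_j,\nu_j)$ such that $\sum_j|\lambda_j||R_j|<\infty$ and
\[
M=\sum_j1_{R_j}\lambda_j\otimes\nu_j,\qquad\sum_j\int_{R_j}g^\chi(\lambda_j,\nu_j)\de x\le\int_\Omega\Psi_\eta^\chi(M)\de x+\frac\delta2 .
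\]
To obtain them, approximate $M$ by a simple function $\sum_l1_{E_l}M_l$, with $\chi$ constant on each of the disjoint sets $E_l$. Decompose each $M_l$ almost optimally according to \eqref{hull}, and then approximate each $E_l$ by a finite union of non-overlapping cubes. This gives finitely many terms and a remainder that is arbitrarily small in $L^1$. The remainder is the sum of a series of dyadic step functions whose norms have arbitrarily small sum, and we split these by columns.

Set
\[
w_j(x):=-\frac{1_{R_j}(x)}{m_j}\,\{m_j\,x\cdot\nu_j+\theta_j\}\,\lambda_j .
\]
Take $m_j$ so large that, for every $\theta_j$, we have $|Dw_j|(\Omega)\le3|\lambda_j||R_j|$, and both $\|w_j\|_{L^1}$ and the energy of the jumps on $\partial R_j$ are at most $2^{-j-1}\delta$.

Inside $R_j$ the function $w_j$ jumps by $\lambda_j/m_j$ across hyperplanes with normal $\nu_j$. By Fubini's theorem, the energy of these jumps has mean $\int_{R_j}g^\chi(\lambda_j,\nu_j)\de x$ over $\theta_j\in(0,1)$. Choose $\theta_j$ so that the energy does not exceed this mean and the hyperplanes meet $\Gamma$ in null sets. The series $w:=\sum_jw_j$ converges in $BV$, and the estimate follows from the subadditivity of $g^i$.
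\end{proof}

\begin{remark}\label{H}
In \cite{MMZ}, $H(i,A,B)$ is the infimum of $\int_QW^i(\nabla v)\de x+\int_{S(v)}g_1^i([v],\nu)\de\cH$ over $v\in SBV(Q;\R^d)$ with trace $Ax$ and $\int_Q\nabla v\de x=B$. For such $v$ we have $D^sv(Q)=A-B$. Jensen's inequality and the definition of $K^i$ therefore give $H(i,A,B)\ge W^i(B)+\psi^i(A-B)$. Lemma \ref{stairs}, with $M=A-B$ and $v=Ax+w$, gives equality.
\end{remark}

In the rest of this section we assume $(A_2)$--$(A_4)$, fix $i$, and drop it from the notation. We first classify the free slips.

\begin{lemma}\label{cases}
One of the following alternatives holds.
\begin{enumerate}
\item[(a)] $L=\{0\}$, and there are no free slips.
\item[(b)] $L=\R\,a_1\otimes\nu_1$ for a free slip $(a_1,\nu_1)$.
\item[(c)] $N=d=2$, and $L$ is spanned by $a_1\otimes\nu_1$ and $a_2\otimes\nu_2$, where $(a_s,\nu_s)$ are free slips and $\{a_1,a_2\}$, $\{\nu_1,\nu_2\}$ are bases.
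\item[(d)] $N=d=2$, and there is a free slip $(a_1,\nu_1)$ such that \eqref{step} for this slip alone implies $\operatorname{rank}(\sigma'-\sigma)\le1$.
\end{enumerate}
In each case, $\sigma\to\sigma'$ as soon as \eqref{step} holds for the listed slips.
\end{lemma}

\begin{proof}
Every free slip $(a,\nu)$ gives an element $a\otimes\nu$ of $L$. If there is none, then $g_1\ge c|\lambda|$ by compactness, and $L=\{0\}$. Hence (a) or (b) holds if $\dim L\le1$. Otherwise $N=d=2$ and there is a free slip $(a_1,\nu_1)$. Consider the three-dimensional space
\[
X:=\{\lambda\otimes\nu_1+a_1\otimes\xi:\lambda,\xi\in\R^2\}=\{M:M\nu_1^\perp\cdot a_1^\perp=0\}.
\]

Suppose that $L$ contains some $\lambda\otimes\nu_1+a_1\otimes\xi\notin\R\,a_1\otimes\nu_1$. Let $\tau$ be as in \eqref{step} for $(a_1,\nu_1)$, and put $D:=\sigma'-\sigma$. Both $\tau-\sigma$ and $\sigma'-\tau$ are orthogonal to $L$. It follows that $D\nu_1=(\tau-\sigma)\nu_1$ is orthogonal to $a_1$ and $\lambda$, and that $D\T a_1=(\sigma'-\tau)\T a_1$ is orthogonal to $\nu_1$ and $\xi$. At least one of $\{a_1,\lambda\}$ and $\{\nu_1,\xi\}$ is a basis. So $D$ is singular, and (d) holds.

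Suppose instead that $L\cap X=\R\,a_1\otimes\nu_1$. Then $\dim L=2$. For $M\in L\setminus X$, the function $t\mapsto\det(M+t\,a_1\otimes\nu_1)$ is affine and not constant. Hence $L\setminus X$ contains a matrix $a_2\otimes\nu_2$ with $|\nu_2|=1$. The pairs $\{a_s\}$ and $\{\nu_s\}$ are bases, and every rank-one element of $L$ is a multiple of $a_1\otimes\nu_1$ or of $a_2\otimes\nu_2$. In terms of the dual bases,
\begin{equation}\label{perp}
L^\perp=\operatorname{span}\{a_1^*\otimes\nu_2^*,\ a_2^*\otimes\nu_1^*\}.
\end{equation}
To obtain (c) we must show that $g_1(a_2,\nu_2)=0$. Since $K$ is a neighbourhood of $0$ in $L^\perp$, we have $g_1(\lambda,\nu)\ge c|a_2^*\cdot\lambda||\nu_1^*\cdot\nu|$. If $g_1(a_2,\nu_2)>0$, then $g_1$ has no zero on the compact set where $|\lambda|=1$ and $|\nu_2^*\cdot\nu|\ge|\nu_1^*\cdot\nu|$. These two facts give $g_1(\lambda,\nu)\ge c'|a_2^*\cdot\lambda||\nu_2^*\cdot\nu|$ everywhere, with $c'>0$. Then $c'a_2^*\otimes\nu_2^*\in K$, contradicting \eqref{perp}.

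In cases (a)--(c) the list contains all free slips up to scalar factors, so the last assertion is clear. In case (d), write $\sigma'-\sigma=b\otimes\xi$. Every free slip $(a,\nu)$ satisfies $(a\cdot b)(\xi\cdot\nu)=0$, so \eqref{step} holds with $\tau=\sigma'$ or with $\tau=\sigma$.
\end{proof}

The next two lemmas provide the test functions for the lower bound. For $\theta\in(0,1)$, fix a smooth nonincreasing $\zeta_\theta\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[e^{2/\theta},\infty)$, and satisfies $y|\zeta_\theta'(y)|\le\theta$.

\begin{lemma}\label{onestep}
Let $\sigma\to\sigma'$ and $t\in(0,1)$. There is a bounded $\Theta\in C^1(\R^d;\R^N)$ such that $t\sigma+D\Theta\T\in K$ on $\R^d$, and $\Theta(z)=t(\sigma'-\sigma)\T z$ for $|z|\le1$.
\end{lemma}

\begin{proof}
In case (b) of Lemma \ref{cases}, let $\tau$ be as in \eqref{step}, and let $P$ be the orthogonal projection onto $\{z:z\cdot a_1=0\}$. In case (a), take $\tau=\sigma$ and $P=\mathrm{Id}$. Put $f_1(z):=\zeta_\theta(|Pz|)$ and $f_2(z):=\zeta_\theta(|z|)$, so that $f_1\ge f_2$, and define
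\[
\Theta(z):=tf_1(z)(\tau-\sigma)\T z+tf_2(z)(\sigma'-\tau)\T z .
\]
This function is bounded, because $(\tau-\sigma)\T z=(\tau-\sigma)\T Pz$. Moreover,
\[
t\sigma+D\Theta\T=t\big((1-f_1)\sigma+(f_1-f_2)\tau+f_2\sigma'\big)+R,
\]
where $R=t\nabla f_1\otimes(\tau-\sigma)\T z+t\nabla f_2\otimes(\sigma'-\tau)\T z$. We have $|R|\le C\theta$. Also $R\in L^\perp$, since in case (b) $\nabla f_1\cdot a_1=0$ and $(\sigma'-\tau)\nu_1=0$. Thus $R\in(1-t)K$ for small $\theta$, and the claim follows by convexity.

In case (c), let $\tau_1,\tau_2$ correspond to the two slips. By \eqref{perp}, $\tau_1-\sigma$ is a multiple of $a_2^*\otimes\nu_1^*$, and $\tau_2-\sigma$ is a multiple of $a_1^*\otimes\nu_2^*$. Their sum agrees with $\sigma'-\sigma$ on $\nu_1$ and on $\nu_2$, so it equals $\sigma'-\sigma$. In case (d), take $\tau_1=\sigma'$ and $\tau_2=\sigma$.

In both cases we can write $\tau_s-\sigma=b_s\otimes\xi_s$ with $|b_s|=1$, and the parallelogram with vertices $\sigma,\tau_1,\sigma',\tau_2$ lies in $K$. We take $\Theta(z):=t\sum_{s=1}^2\phi(b_s\cdot z)\xi_s$, where $\phi$ is smooth and bounded, $0\le\phi'\le1$, and $\phi(y)=y$ for $|y|\le1$.
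\end{proof}

Put $R_0:=1+\max\{|\sigma|:\sigma\in K^0\cup K^1\}$, and
\[
\omega_k(\eta):=\eta^{1-k}\quad(1\le k<\infty),\qquad\omega_\infty(\eta):=e^{2R_0/\eta}.
\]

\begin{lemma}\label{trunc}
Let $1\le k\le\infty$, $\sigma\in K_k$, and $t\in(0,1)$. There are $\sigma_*\in K^*$ and $C>0$ with the following property. For every $\eta\in(0,1)$ there is $\Theta_\eta\in C^1(\R^d;\R^N)$ such that
\[
\Theta_\eta(z)=(t\sigma-\sigma_*)\T z\ \text{ for }|z|\le1,\qquad\operatorname{dist}(\sigma_*+D\Theta_\eta\T,K)\le\eta,\qquad|\Theta_\eta|\le C\omega_k(\eta).
\]
For $k=\infty$, hypothesis $(A_4)$ is not needed.
\end{lemma}

\begin{proof}
For $k=\infty$, take $\sigma_*=0$ and $\Theta_\eta(z)=t\zeta_{\eta/R_0}(|z|)\sigma\T z$.

For finite $k$, choose a chain $\sigma_0\to\sigma_1\to\dots\to\sigma_k=\sigma$ with $\sigma_0\in K^*$, and put $\sigma_*:=t\sigma_0$. Let $\Theta^j$ be given by Lemma \ref{onestep} for $\sigma_{j-1}\to\sigma_j$. Let $\zeta\colon\R^d\to[0,1]$ be smooth, supported in the open unit ball, and equal to $1$ for $|z|\le\frac12$. For $R\ge2$ set $\hat\Theta^j(z):=\zeta(z/R)\Theta^j(z)$. Since $K$ is convex and $\Theta^j$ is bounded,
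\[
\operatorname{dist}\big(t\sigma_{j-1}+(D\hat\Theta^j)\T,K\big)\le C/R .
\]
Take $R=C/\eta$, with $C\ge2$, and define
\[
\Theta_\eta(z):=\sum_{j=1}^kR^{k-j}\,\hat\Theta^j(R^{j-k}z).
\]
The $j$-th term equals $t(\sigma_j-\sigma_{j-1})\T z$ for $|z|\le R^{k-j}$, and it vanishes for $|z|\ge R^{k-j+1}$. On the shell between these two radii we therefore have
\[
\sigma_*+D\Theta_\eta(z)\T=t\sigma_{j-1}+D\hat\Theta^j(R^{j-k}z)\T .
\]
The left-hand side equals $t\sigma$ for $|z|\le1$, and $\sigma_*$ for $|z|\ge R^k$. Finally, $|\Theta_\eta|\le CR^{k-1}$.
\end{proof}

For the upper bound we need the dual form of \eqref{step}.

\begin{lemma}\label{dual}
Let $1\le k<\infty$, $M\in\R^{d\times N}$, and $\e>0$. There are linearly independent $\nu_1,\nu_2\in\cS$ and vectors $\lambda_s,a_s\in\R^d$ with $g_1(a_s,\nu_s)=0$, $s=1,2$, such that the matrices
\begin{align*}
B_0&:=M-\lambda_1\otimes\nu_1-\lambda_2\otimes\nu_2,&B_1&:=\lambda_1\otimes\nu_1-a_1\otimes\nu_2,\\
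B_2&:=\lambda_2\otimes\nu_2-a_2\otimes\nu_1,&B_3&:=a_1\otimes\nu_2+a_2\otimes\nu_1
\end{align*}
satisfy $\psi(B_0)+\psi(B_1)+\psi(B_2)+\psi_{k-1}(B_3)\le\psi_k(M)+\e$. The vectors $a_s$ may vanish.
\end{lemma}

\begin{proof}
Let $s$ run over the slips listed in Lemma \ref{cases}. Then $\psi_k(M)$ is the supremum, over $\sigma\in K_{k-1}$ and $\sigma',\tau_s\in K$, of
\[
\inf_{\lambda_s,\xi_s}\Big(\sigma':M+\sum_s\lambda_s\cdot(\tau_s-\sigma')\nu_s+\sum_s\xi_s\cdot(\sigma-\tau_s)\T a_s\Big).
\]
By the minimax theorem, it equals
\[
\inf_{\lambda_s,\xi_s}\Big(\psi\Big(M-\sum_s\lambda_s\otimes\nu_s\Big)+\sum_s\psi(\lambda_s\otimes\nu_s-a_s\otimes\xi_s)+\psi_{k-1}\Big(\sum_sa_s\otimes\xi_s\Big)\Big).
\]
Since $K_{k-1}\subset K\subset L^\perp$, adding a multiple of $\nu_s$ to $\xi_s$ does not change this expression. If two slips are listed, we may therefore take $\xi_1\in\R\nu_2$ and $\xi_2\in\R\nu_1$. If one is listed, we may take $\xi_1\in\R\nu_2$ for some unit vector $\nu_2\perp\nu_1$, and we set $a_2=\lambda_2=0$. In both cases we absorb the scalar factors into the $a_s$. If none is listed, we set $a_s=\lambda_s=0$.
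\end{proof}

Let $\mathcal P$ be the class of compactly supported $v\in SBV(Q;\R^d)$ whose jump set lies in finitely many hyperplanes. For $v\in\mathcal P$ set
\[
E_\eta(M,v):=\int_Q\Psi_\eta(M+\nabla v)\de x+\int_{S(v)}\big(g_*([v],\nu)+\eta|[v]|\big)\de\cH .
\]

\begin{lemma}\label{cell}
Let $0\le k<\infty$, $M\in\R^{d\times N}$, and $\e>0$. There is $C'>0$ such that, for every sufficiently small $\eta>0$, some $v\in\mathcal P$ satisfies
\[
E_\eta(M,v)\le\psi_k(M)+\e,\qquad\cH(S(v))\le C'\eta^k,\qquad\|v\|_{L^1}\le C' .
\]
\end{lemma}

\begin{proof}
We argue by induction on $k$. It suffices to obtain the first inequality with a fixed multiple of $\e$. Choose $\zeta\in C_c^\infty(Q;[0,1])$ with $\Psi_1(M)\int_Q(1-\zeta)\de x\le\e$.

For $k=0$, use \eqref{hull} to write $M=\sum_j\lambda_j\otimes\nu_j$ with $\sum_jg_*(\lambda_j,\nu_j)\le\psi_0(M)+\e$. Put
\[
v(x):=-\frac{\zeta(x)}m\sum_j\{m\,x\cdot\nu_j+\theta_j\}\lambda_j ,
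\]
with shifts $\theta_j$ chosen so that different terms jump on different hyperplanes. Then $M+\nabla v=(1-\zeta)M+O(1/m)$. As $m\to\infty$, the integral of $g_*([v],\nu)$ over $S(v)$ tends to $\sum_jg_*(\lambda_j,\nu_j)\int_Q\zeta\de x$. Fix $m$ large, and then take $\eta$ small.

Now let $k\ge1$, and take the data of Lemma \ref{dual}. Constants denoted by $C$ depend only on these data and on the densities. By induction, for small $\eta$ there is $\hat v\in\mathcal P$ satisfying the statement for $k-1$, $B_3$, and $\e$.

\emph{Step 1: thin bands.} For $r\in(0,\frac12)$, let $f\ge0$ be smooth and $1$-periodic, with mean $1$, support in $\mathbb Z+[-r,r]$, and $\int_0^1|f'|\le C/r$. Let $q(y):=\int_0^y(f-1)$; this function is periodic and $|q|\le1$. For $m\ge1$ put $y_s:=m\,x\cdot\nu_s$. Every nonnegative $\mathbb Z^2$-periodic function $\Phi$ satisfies
\begin{equation}\label{avg}
\int_Q\Phi(y_1,y_2)\de x\le\Big(1+\frac Cm\Big)\int_{[0,1]^2}\Phi .
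\end{equation}
To see this, complete $\nu_1,\nu_2$ to a basis of $\R^N$, and cover $Q$ by the cells of the dual lattice scaled by $1/m$. Define
\[
v':=\frac\zeta m\,w,\qquad w:=q(y_1)\lambda_1+q(y_2)\lambda_2+f(y_1)q(y_2)a_1+f(y_2)q(y_1)a_2 .
\]
By \eqref{avg}, $\|w\|_{L^1(Q)}\le C$. With $\mu:=\zeta f(y_1)f(y_2)$, differentiation gives
\begin{align*}
M+\nabla v'-\mu B_3={}&(1-\zeta)M+\frac1m\,w\otimes\nabla\zeta+\zeta\big(B_0+f(y_1)B_1+f(y_2)B_2\big)\\
&+\zeta\big(f'(y_1)q(y_2)\,a_1\otimes\nu_1+f'(y_2)q(y_1)\,a_2\otimes\nu_2\big).
\end{align*}
The last line is large, but it consists of free slips, and $\Psi_\eta(\pm a_s\otimes\nu_s)\le\eta|a_s|$. Sublinearity and \eqref{avg} yield
\begin{equation}\label{bands}
\int_Q\Psi_\eta(M+\nabla v'-\mu B_3)\de x\le\e+\frac Cm\|\nabla\zeta\|_\infty+\Big(1+\frac Cm\Big)\Big(\sum_{j=0}^2\Psi_\eta(B_j)+C\frac\eta r\Big).
\end{equation}

\emph{Step 2: the crossings of the bands.} Divide $Q$ into cubes $Q_l=x_l+\varrho Q$, where $\varrho:=1/\lceil1/\eta\rceil$. Let $c_l\ge0$ be the mean of $\mu$ on $Q_l$, and put $\bar\mu:=\sum_lc_l1_{Q_l}$. By \eqref{avg} and Poincar\'e's inequality,
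\begin{equation}\label{mubar}
\sum_lc_l\varrho^N\le1+\frac Cm,\qquad\|\mu-\bar\mu\|_{L^1}\le C\varrho\|\nabla\mu\|_{L^1}\le C(m+\|\nabla\zeta\|_\infty)\frac\eta r .
\end{equation}
Extend $\hat v$ by zero, and set
\[
v(x):=v'(x)+\sum_lc_l\,\varrho\,\hat v\Big(\frac{x-x_l}\varrho\Big).
\]
Then $v\in\mathcal P$. By sublinearity and scaling,
\[
E_\eta(M,v)\le\int_Q\Psi_\eta(M+\nabla v'-\mu B_3)\de x+C\|\mu-\bar\mu\|_{L^1}+\Big(1+\frac Cm\Big)E_\eta(B_3,\hat v).
\]
We first fix $m$ large. We then set $r:=\eta/\kappa$, with $\kappa>0$ small and fixed. Finally we take $\eta$ small. Since $\Psi_\eta(B_j)\to\psi(B_j)$, estimates \eqref{bands} and \eqref{mubar} and Lemma \ref{dual} give $E_\eta(M,v)\le\psi_k(M)+4\e$. The norm $\|v\|_{L^1}$ is bounded independently of $\eta$.

It remains to estimate $S(v)$. On a cube with $c_l\ne0$, both $y_1$ and $y_2$ are within $r+m\sqrt N\varrho$ of an integer. By \eqref{avg}, these cubes have total volume at most $C'\eta^2$. Hence
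\[
\cH(S(v))\le C'\eta^2\varrho^{-N}\cdot\varrho^{N-1}\cH(S(\hat v))\le C'\eta^k ,
\]
with constants $C'$ independent of $\eta$.
\end{proof}

\section{Proof of the main results}\label{proofs}

We prove a lower and an upper bound for $\Sigma_\eta$, and then deduce the results of Section \ref{stat} by choosing the parameters. Throughout, $M:=\nabla u-G$.

\subsection{Lower bound}

\begin{proposition}\label{lb}
Let $1\le k\le\infty$. Assume $(A_2)$, $(A_3)$, and, if $k<\infty$, also $(A_4)$. Let $(\chi_n,u_n)\rightsquigarrow(\chi,u,G)$, and let $\eta_n\in(0,1)$ satisfy
\begin{equation}\label{hyp}
\|u_n-u\|_{L^1}\,\omega_k(\eta_n)\,|D\chi_n|(\Omega)\to0 .
\end{equation}
Then $\liminf_n\Sigma_{\eta_n}(\chi_n,u_n)\ge\int_\Omega\psi_k^\chi(M)\de x$.
\end{proposition}

\begin{proof}
Let $\mu_n$ be the measure on $\Omega$ obtained by localizing the integrals in $\Sigma_{\eta_n}(\chi_n,u_n)$. We may assume that the lower limit is a finite limit, and that $\mu_n$ converges weakly* to a measure $\mu$. Put $v_n:=u_n-u$. By \eqref{hyp} there are $\varrho_n>0$ such that
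\[
\|v_n\|_{L^1}/\varrho_n\to0,\qquad\varrho_n\,\omega_k(\eta_n)\,|D\chi_n|(\Omega)\to0 .
\]
Fix $i$, $\sigma\in K_k^i$, and $t\in(0,1)$. With the notation of Lemma \ref{trunc}, set
\[
\Theta_n(z):=\varrho_n\Theta_{\eta_n}(z/\varrho_n),\qquad Z_n:=\sigma_*\T v_n+1_{\{\chi_n=i\}}\Theta_n(v_n)\in SBV(\Omega;\R^N).
\]
The maps $\Theta_n$ are uniformly Lipschitz and vanish at $0$. Hence $Z_n\to0$ in $L^1$, and $\operatorname{div}Z_n\to0$ in the sense of distributions.

The absolutely continuous part of $\operatorname{div}Z_n$ is $\sigma_n:\nabla v_n$, where
\[
\sigma_n:=\sigma_*+1_{\{\chi_n=i\}}D\Theta_n(v_n)\T .
\]
Let $\bar\sigma$ equal $t\sigma$ on $\{\chi=i\}$ and $\sigma_*$ elsewhere. Since $|\{|v_n|>\varrho_n\}|\to0$, the bounded sequence $\sigma_n$ converges in measure to $\bar\sigma$. As $\nabla v_n\rightharpoonup-M$ in $L^1$, it follows that $\sigma_n:\nabla v_n\rightharpoonup-\bar\sigma:M$. So the jump part of $\operatorname{div}Z_n$, whose density is $[Z_n]\cdot\nu$, converges in distributions to $\bar\sigma:M$.

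We now estimate this density. Outside $S(\chi_n)$ we have $[Z_n]\cdot\nu=\tau\nu\cdot[v_n]$. Here $\tau=\sigma_*$ if $\chi_n\ne i$, and otherwise $\tau$ is the mean of $\sigma_*+D\Theta_n\T$ on the segment from $v_n^-$ to $v_n^+$. In both cases $\operatorname{dist}(\tau,K^{\chi_n})\le\eta_n$, so
\[
[Z_n]\cdot\nu\le g_1^{\chi_n}([u_n],\nu)+\eta_n|[u_n]|+C|[u]| .
\]
On $S(\chi_n)$, since $\sigma_*\in K^*$,
\[
[Z_n]\cdot\nu\le h([u_n],\nu)+C|[u]|+\|\Theta_n\|_\infty .
\]
Recalling that $h\le g_2$ and $h(0,\nu)=0$, we see that the jump part is at most $\mu_n+C|D^su|+\|\Theta_n\|_\infty|D\chi_n|$. The mass of the last term tends to $0$. In the limit,
\[
(\bar\sigma:M)\,\mathcal L^N\le\mu+C|D^su| .
\]
Thus $\mathrm d\mu/\mathrm d\mathcal L^N\ge t\sigma:M$ a.e.\ on $\{\chi=i\}$. Let $t\to1$, and let $\sigma$ run over a countable dense subset of $K_k^i$, for $i=0,1$. We obtain $\mathrm d\mu/\mathrm d\mathcal L^N\ge\psi_k^\chi(M)$ a.e., and the claim follows from $\mu(\Omega)\le\lim_n\mu_n(\Omega)$.
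\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{ub}
Assume $(A_2)$--$(A_4)$, and let $1\le k<\infty$ and $\e\in(0,1)$. For all sufficiently small $\eta>0$ and $\ell\in\{2^{-n}:n\in\mathbb N\}$ there is $(\tilde\chi,\tilde u)\in BV(\Omega;\{0,1\})\times SBV(\Omega;\R^d)$ with $\nabla\tilde u=G$ and
\begin{gather}
\|\tilde\chi-\chi\|_{L^1}+\|\tilde u-u\|_{L^1}\le C_\e\ell,\qquad|D\tilde u|(\Omega)\le C/\eta,\label{u1}\\
|D\tilde\chi|(\Omega)\le(1+C\e)|D\chi|(\Omega)+C_\e\eta^k/\ell,\label{u2}\\
\Sigma_\eta(\tilde\chi,\tilde u)\le\int_\Omega\psi_k^\chi(M)\de x+\Sigma_\eta(\chi,u)+C\e+C_\e\eta^k/\ell .\label{u3}
\end{gather}
The constants may depend on $(\chi,u,G)$, but not on $\eta$ or $\ell$, and $C$ does not depend on $\e$.
\end{proposition}

\begin{proof}
\emph{Step 1: the cells.} The measures $|D\chi|$ and $|D^su|$ are singular, so all but an arbitrarily small part of their mass lies on a compact Lebesgue-null set. Hence there are a finite union $U\subset\Omega$ of closed dyadic cubes and a dyadic step function $\bar M$, vanishing outside $U$, such that
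\[
\|M-\bar M\|_{L^1}\le\e,\qquad|D\chi|(U)\le\e|D\chi|(\Omega),\qquad|D^su|(U)\le\e .
\]
Divide $U$ into cells $Y=x_Y+\ell Q$, on each of which $\bar M$ is constant. Let $i_Y$ be a value taken by $\chi$ on at least half of $Y$. Let $\bar\chi$ equal $i_Y$ on each $Y$, and $\chi$ outside $U$. By \eqref{trace},
\[
\|\bar\chi-\chi\|_{L^1}\le C\ell,\qquad|D\bar\chi|(U)\le C|D\chi|(U).
\]

Let $v_Y$ be given by Lemma \ref{cell} for the component $i_Y$ and the matrix $\bar M|_Y$. Only finitely many such pairs occur, independently of $\ell$. Put $v(x):=\ell\,v_Y((x-x_Y)/\ell)$ in $Y$, and $v:=0$ elsewhere. Then
\[
\|v\|_{L^1}\le C_\e\ell,\qquad\cH(S(v))\le C_\e\eta^k/\ell,
\]
and, for small $\ell$,
\begin{equation}\label{cells}
\int_\Omega\Psi_\eta^{\bar\chi}(M+\nabla v)\de x+\int_{S(v)}\big(g_*([v],\nu)+\eta|[v]|\big)\de\cH\le\int_\Omega\psi_k^\chi(M)\de x+C\e .
\end{equation}

\emph{Step 2: the inclusions.} Orient the finitely many hyperplanes containing $S(v)$. The four entries in \eqref{gstar} are the homogeneous costs of a jump when the components on its positive and negative sides are $(0,0)$, $(1,1)$, $(1,0)$, and $(0,1)$, respectively. Label each point of $S(v)$ with the first pair that attains the minimum there.

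Apply the Lebesgue density theorem and the Vitali covering theorem in each hyperplane, away from its intersections with the others. We obtain finitely many disjoint closed $(N-1)$-dimensional discs, each lying in an open cell and carrying one label, with total area at most $2\cH(S(v))$. We can arrange that the set $S'$ of points of $S(v)$ not lying in a disc with their own label satisfies $\int_{S'}|[v]|\de\cH\le\e$.

On the two sides of each disc take thin right cylinders with the disc as base. Redefine $\bar\chi$ in them according to the label, and call the result $\tilde\chi$. If the cylinders are thin enough, they are disjoint, they lie in the cells, and
\[
\|\tilde\chi-\bar\chi\|_{L^1}\le\ell,\qquad\int_{\{\tilde\chi\ne\bar\chi\}}|M+\nabla v|\de x\le\e .
\]
Each disc then adds at most four times its area to the perimeter. Hence
\begin{equation}\label{per}
|D\tilde\chi|(U)\le C\e|D\chi|(\Omega)+C_\e\eta^k/\ell ,
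\end{equation}
which gives \eqref{u2}. Moreover, \eqref{cells} remains true with $\tilde\chi$ in place of $\bar\chi$, after increasing $C$.

\emph{Step 3: the microcracks.} Apply Lemma \ref{stairs} to $\tilde\chi$ and $M+\nabla v$, with $\delta=\min\{\ell,\e\}$ and $\Gamma=S(u)\cup S(v)\cup S(\tilde\chi)$. Set $\tilde u:=u+v+w$, so that $\nabla\tilde u=G$. Lemma \ref{stairs} and \eqref{cells} give $\eta(|D^sv|+|D^sw|)(\Omega)\le C$. This proves \eqref{u1}.

Up to null sets, the jumps of $\tilde u$ are of three kinds.
\begin{itemize}
\item[-] On $S(w)$ the jump is $[w]$. Its total cost is at most $\int_\Omega\Psi_\eta^{\tilde\chi}(M+\nabla v)\de x+\e$.
\item[-] On $S(u)\setminus U$ the jump is $[u]$, and $\tilde\chi=\chi$ nearby. The total cost is at most $\Sigma_\eta(\chi,u)$.
\item[-] On $(S(u)\cup S(v))\cap U$ the jump is $[u]+[v]$. By $(A_2)$, $(A_3)$, and the choice of the labels, the cost per unit area is at most
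\[
g_*([v],\nu)+\eta|[v]|+C\big(1_{S'}|[v]|+|[u]|+1_{S(\tilde\chi)}\big).
\]
\end{itemize}
Adding these contributions and using \eqref{cells} and \eqref{per}, we obtain \eqref{u3}.
\end{proof}

\subsection{Completion of the proofs}

Let $(\chi_n,u_n)\rightsquigarrow(\chi,u,G)$, and write $\delta_n:=\|u_n-u\|_{L^1}$ and $T_n:=1+|Du_n|(\Omega)$. The perimeters $|D\chi_n|(\Omega)$ are bounded, and
\begin{equation}\label{lsc}
\liminf_n|D\chi_n|(\Omega)\ge|D\chi|(\Omega),\qquad\liminf_n\int_\Omega W^{\chi_n}(\nabla u_n)\de x\ge\int_\Omega W^\chi(G)\de x .
\end{equation}
For the second inequality, choose measurable subgradients $P^i(x)\in\partial W^i(G(x))$. They belong to $L^{p'}$ by $(A_1)$, and
\[
W^{\chi_n}(\nabla u_n)\ge W^{\chi_n}(G)+P^{\chi_n}:(\nabla u_n-G).
\]
Here $W^{\chi_n}(G)\to W^\chi(G)$ in $L^1$ and $P^{\chi_n}\to P^\chi$ in $L^{p'}$, so \eqref{lsc} follows.

Since $\Sigma\ge\Sigma_{\eta_n}-\eta_nT_n$ along the sequence, Proposition \ref{lb} and \eqref{lsc} give $\liminf_nF(\chi_n,u_n)\ge J_k(\chi,u,G)$ whenever there are $\eta_n>0$ with
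\begin{equation}\label{choice}
\eta_nT_n\to0\quad\text{and}\quad\delta_n\omega_k(\eta_n)\to0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
We have $\alpha(k-1)<1$, so \eqref{budget} implies $\delta_nT_n^{k-1}\to0$. For $k=1$ this holds without any constraint. Then \eqref{choice} is satisfied by $\eta_n=\e_n/T_n$, if $\e_n\to0$ slowly enough. This proves the lower bounds.

For the upper bounds, fix $\e$ and apply Proposition \ref{ub} with $\ell=2^{-n}$ and $C_\e\eta^k=\e\ell$. By \eqref{u1} and \eqref{u2}, the resulting sequence converges to $(\chi,u,G)$, and $\delta_n^{1/k}T_n$ is bounded. Since $\alpha\ge1/k$, it satisfies \eqref{budget}. By \eqref{u2} and \eqref{u3}, the upper limit of its energies is at most $J_k(\chi,u,G)+\Sigma(\chi,u)+C\e$. Now let $\e\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{crit}]
The first assertion follows from Theorem \ref{main}; for necessity, take $\chi$ constant, $u$ affine, and $G=0$.

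If $g_2$ is bounded, then $h=0$ and $K^*=\{0\}$. So $K_1^i=K^i$ means that, for every free slip $(a,\nu)$, the compact convex set $\{\tau\nu:\tau\in K^i,\ \tau\T a=0\}$ contains $\{\sigma\nu:\sigma\in K^i\}$. By the minimax theorem, the support function of the first set is $\lambda\mapsto\inf_\xi\psi^i(\lambda\otimes\nu+a\otimes\xi)$. That of the second is $\lambda\mapsto\psi^i(\lambda\otimes\nu)$. The inclusion is therefore equivalent to \eqref{tangent}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{log}]
(i) For large $n$, take $\eta_n=4R_0/|\log\delta_n|$; if $\delta_n=0$, so that $u_n=u$, take $\eta_n=1/n$. Then \eqref{choice} holds with $k=\infty$, which gives the lower bound.

For the upper bound on $\cF_0$, fix $\eta>0$. Let $w_n$ be given by Lemma \ref{stairs} with $\delta=1/n$ and $\Gamma=S(u)\cup S(\chi)$. The functions $u+w_n$ have gradient $G$ and bounded total variation, and
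\[
\limsup_n\Sigma(\chi,u+w_n)\le\int_\Omega\Psi_\eta^\chi(M)\de x+\Sigma(\chi,u).
\]
It remains to let $\eta\to0$.

(ii) Let $|x|_\infty:=\max_j|x_j|$. For $r\in(0,\frac12)$, put $y_r(x):=x/(2|x|_\infty)^N$ in $Q\setminus rQ$, and $y_r:=0$ in $rQ$. Then $y_r(x)=x$ on $\partial Q$, and $\operatorname{tr}\nabla y_r=0$ a.e.\ by Euler's identity. Moreover, $\|y_r\|_{L^1}\le C$ and $|Dy_r|(Q)\le C|\log r|$.

Divide $Q$ into cubes $Y$ with centres $x_Y$ and side $1/n$, and take $r=n^{-2}$. Set $z_n(x):=x_Y+n^{-1}y_r(n(x-x_Y))$ in $Y$. Let $\chi_n$ be the characteristic function of the union of the cubes $x_Y+n^{-1}rQ$. Then $|D\chi_n|(Q)\le2N/n$, and $z_n$ jumps only on $S(\chi_n)$, where jumps cost nothing.

The matrices $a\otimes\nu$ with $a\cdot\nu=0$ span the traceless matrices, so $\Psi_\eta^i(B)\le C\eta|B|$ whenever $\operatorname{tr}B=0$. Apply Lemma \ref{stairs} to $\chi_n$ and $\nabla z_n$, with $\eta=\delta=1/n$ and $\Gamma=S(\chi_n)$. With the resulting $w_n$, the function $u_n:=z_n+w_n$ satisfies
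\[
\nabla u_n=0,\quad\|u_n-\mathrm{id}\|_{L^1}\le\frac Cn,\quad|Du_n|(Q)\le C\log n,\quad\Sigma(\chi_n,u_n)\le\frac{C\log n}n .
\]
Hence $F(\chi_n,u_n)\to W^0(0)$. On the other hand $\psi^0(I)=N$, so $J_\infty(0,\mathrm{id},0)=W^0(0)+N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
Let $k=\lfloor\beta\rfloor+1$, so that $k-1\le\beta<k$. Along a subsequence with bounded energy we have $|D\chi_n|(\Omega)\le C\eta_n^{k-1}$. Thus \eqref{hyp} holds, and the lower bound follows from Proposition \ref{lb} and \eqref{lsc}.

For the upper bound, apply Proposition \ref{ub} with $\chi\equiv i$ and $\eta=\eta_n$, and let $\ell=\ell_n\to0$ so slowly that $\eta_n^{k-\beta}/\ell_n\to0$. By \eqref{u2}, the weighted perimeter tends to $0$. By \eqref{u3}, the upper limit of the energies is at most $J_k(i,u,G)+C\e$. Letting $\e\to0$ concludes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A} G.~Alberti, \emph{A Lusin type theorem for gradients}, J. Funct. Anal. \textbf{100} (1991), 110--118.

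\bibitem{AB} L.~Ambrosio and G.~Buttazzo, \emph{An optimal design problem with perimeter penalization}, Calc. Var. Partial Differential Equations \textbf{1} (1993), 55--69.

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{BM} J.~M.~Ball and F.~Murat, \emph{$W^{1,p}$-quasiconvexity and variational problems for multiple integrals}, J. Funct. Anal. \textbf{58} (1984), 225--253.

\bibitem{BMMO} A.~C.~Barroso, J.~Matias, M.~Morandotti, and D.~R.~Owen, \emph{Explicit formulas for relaxed disarrangement densities arising from structured deformations}, arXiv:1508.06908.

\bibitem{BMZ} A.~C.~Barroso, J.~Matias, and E.~Zappale, \emph{Relaxation for an optimal design problem in $BD(\Omega)$}, arXiv:2111.06287.

\bibitem{CZ} G.~Carita and E.~Zappale, \emph{Relaxation for an optimal design problem with linear growth and perimeter penalization}, arXiv:1309.2218.

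\bibitem{CF} R.~Choksi and I.~Fonseca, \emph{Bulk and interfacial energy densities for structured deformations of continua}, Arch. Rational Mech. Anal. \textbf{138} (1997), 37--103.

\bibitem{DZ} L.~D'Elia and E.~Zappale, \emph{Towards a unified treatment of structured deformations theories}, arXiv:2611.30539.

\bibitem{DO} G.~Del Piero and D.~R.~Owen, \emph{Structured deformations of continua}, Arch. Rational Mech. Anal. \textbf{124} (1993), 99--155.

\bibitem{DF} D.~Donati and M.~Friedrich, \emph{Structured deformations for energies with general surface terms}, arXiv:2606.10556.

\bibitem{FMZ} M.~Friedrich, J.~Matias, and E.~Zappale, \emph{Structured deformations in linearized elasticity}, arXiv:2601.11333.

\bibitem{KS} R.~V.~Kohn and G.~Strang, \emph{Optimal design and relaxation of variational problems, I}, Comm. Pure Appl. Math. \textbf{39} (1986), 113--137.

\bibitem{MMZ} J.~Matias, M.~Morandotti, and E.~Zappale, \emph{Optimal design of fractured media with prescribed macroscopic strain}, arXiv:1607.08728.

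\bibitem{OP} D.~R.~Owen and R.~Paroni, \emph{Optimal flux densities for linear mappings and the multiscale geometry of structured deformations}, Arch. Ration. Mech. Anal. \textbf{218} (2015), 1633--1652.

\bibitem{RT} A.~R\"uland and A.~Tribuzio, \emph{On the energy scaling behaviour of singular perturbation models with prescribed Dirichlet data involving higher order laminates}, ESAIM Control Optim. Calc. Var. \textbf{29} (2023).

\bibitem{S} M.~\v Silhav\'y, \emph{The general form of the relaxation of a purely interfacial energy for structured deformations}, Math. Mech. Complex Syst. \textbf{5} (2017), 191--215.

\end{thebibliography}

\end{document}
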